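# The price of convexity: the error of STRONG network localization is an optimal matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex relaxations make robust network localization tractable, but their cost in accuracy is usually assessed by simulation. We compute this cost for the convexified Huber estimator STRONG of Soares and Gomes, on random geometric networks with $n$ sensors, polylogarithmic or larger mean degree $k$, and small, possibly heavy-tailed range noise of scale $\sigma$. In a two-dimensional periodic network the mean squared error is asymptotically an explicit constant times $(\sigma^2/k)\log(n/k)$, whereas order $\sigma^2/k$ is attainable. The excess does not come from the realized noise. When $k=n^{o(1)}$, the error of a sensor is asymptotically a fixed multiple of its displacement in the optimal matching between the uniform measure and the sensors. The logarithm persists in ordinary planar networks with any number of anchors around the region and $n^\alpha$ anchors inside it, for every $\alpha<1$. In the periodic model, shortening the ranges and weighting the links by a rule that uses only the graph removes the excess, and the problem remains a single convex program.

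**Keywords:** network localization; Huber function; convex relaxation; statistical efficiency; random geometric graphs; optimal matching

## 1. Introduction

A relaxation replaces one estimator by another, and a fast solver is only as accurate as the minimizer it finds. Soares and Gomes [1] convexify each term of the Huber discrepancy for range measurements and minimize the result with distributed algorithms, which they call STRONG. They bound the gap between the two optimal *values*. We ask where the relaxed *minimizer* puts the sensors of a large network. It turns out that the relaxation places the links under tension, and the tension draws sensors toward regions that happen to be crowded. In the plane, this effect eventually outweighs the direct effect of the measurement errors.

### 1.1. Related work

The quadratic disk relaxation is studied by Soares et al. [2], and its Huber version by Yousefi et al. [3] and in [1]. These works concentrate on algorithms and on cost values. For the related second-order cone relaxation, Tseng [4] bounds the error of certain sensors by the square root of the measurement error. Javanmard and Montanari [5] analyze a semidefinite relaxation on random geometric graphs under worst-case noise. Their bounds match up to a power of the degree, and they list stochastic noise as an open direction. We know of no published result giving the order of the mean squared error of the disk relaxation in a large network.

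On the statistical side, Shen et al. [6] derive Cramér–Rao bounds and their scaling laws for cooperative networks. Zeng et al. [7] attain the bound for a single source by refining a preliminary estimate. Barooah and Hespanha [8] find errors that grow logarithmically in planar networks of linear relative measurements. Their logarithm is accumulated noise and affects the best estimator too. Ours is created by the relaxation and can be removed. It is closer to the logarithmic nonaffine displacements that DiDonna and Lubensky [9] predict for strained random elastic media.

The other ingredient is the random matching problem of Ajtai, Komlós and Tusnády [10]. Caracciolo et al. [11] proposed to linearize it into a Poisson equation. This was justified for the cost by Ambrosio, Stra and Trevisan [12], and for the map by Ambrosio, Glaudo and Trevisan [13]. We show that the localization error obeys the same Poisson equation at large scales.

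Our proofs adapt the small-contrast variance method of stochastic homogenization, due to Naddaf and Spencer (see [14]), and the leave-one-out analysis of M-estimators [15]. Reweighting a graph to cancel the sampling density is familiar from Coifman and Lafon [16].

### 1.2. Contributions

1. We write the STRONG cost as a **nonconvex Huber cost plus the total link length** (Section 3).
2. We prove a **linear expansion of the error** and obtain the **mean squared error with its constant**, in two and three dimensions (Sections 4.1 and 4.2). The result covers a reweighted convex cost that comes arbitrarily close to Huber's classical variance.
3. We identify the two-dimensional error with the **optimal matching displacement** (Section 4.3).
4. We prove a **lower bound for planar networks with anchors**, wherever the anchors are placed (Section 4.4).

## 2. Network model and discrepancy measure

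The radio range is the unit of length. Let $p\in\{2,3\}$, let $L$ be an integer, and let $B$ be the unit ball of $\mathbb R^p$, with volume $|B|$. The true positions $x_1^\star,\dots,x_n^\star$ are independent and uniform in $[0,L)^p$. The density is $\lambda=n/L^p$, and the mean degree is asymptotically $k=\lambda|B|$.

Sensors outside the convex hull of the anchors are a known weakness of the relaxation [1]. To exclude this effect we first work on the torus $\mathbb T=\mathbb R^p/L\mathbb Z^p$. Anchors return in Section 4.4. Let
$$z_{ij}=x_i^\star-x_j^\star+o_{ij},\qquad o_{ij}\in L\mathbb Z^p,$$
be the shortest representative of the difference. There is a link $i\sim j$ when $0<\|z_{ij}\|\le1$. The offsets $o_{ij}$ of the links, which are zero unless a link wraps around, are known. As in the experiments of [1], the measured ranges are
$$d_{ij}=\big|\,\|z_{ij}\|+\sigma\nu_{ij}\big|.$$
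The variables $\nu_{ij}=\nu_{ji}$, one for each pair of sensors, are independent copies of a variable $\nu$ and are independent of the positions.

The Huber function is $h_\delta(t)=t^2$ for $|t|\le\delta$ and $h_\delta(t)=2\delta|t|-\delta^2$ otherwise. With Huber radius $\tau\sigma$, STRONG minimizes
$$\sum_{i\sim j}\tfrac12\,h_{\tau\sigma}\big((\|x_i-x_j+o_{ij}\|-d_{ij})_+\big).\tag{1}$$

## 3. The convex underestimator as a length penalty

**Proposition 1.** *For all $\delta>0$ and $t\in\mathbb R$,*
$$h_{2\delta}\big((t+\delta)_+\big)=h_\delta(t)+2\delta t+\delta^2.$$

*Proof.* Both sides equal $0$ for $t\le-\delta$, $(t+\delta)^2$ for $|t|\le\delta$, and $4\delta t$ for $t\ge\delta$. ∎

Take $2\delta=\tau\sigma$. Up to a constant, (1) is then the nonconvex Huber cost with radius $\delta$ and ranges $d_{ij}+\delta$, plus $\delta$ times the total length of the links. The gradient of the total length at a sensor is the sum of the unit vectors pointing to it from its neighbors. It would vanish in a homogeneous continuum, but it does not vanish for random positions.

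This suggests two corrections: shorten the ranges, and weight the sensors so that the network looks homogeneous. Let $A$ be the adjacency matrix and $P=A/k$. The Landweber iteration
$$w[0]=\mathbf 1,\qquad w[t+1]=w[t]+P\big(\mathbf 1-Pw[t]\big)\tag{2}$$
tries to equalize the weighted degrees. Each step takes two scalar broadcasts per sensor and uses no ranges. Fix an integer $T\ge0$ and a shift $\beta\ge0$, put $w_i=(w_i[T])_+$, and define the convex cost
$$\sum_{i\sim j}\tfrac12\,w_iw_j\,h_{\tau\sigma}\Big(\big(\|x_i-x_j+o_{ij}\|-(d_{ij}-\beta\sigma)_+\big)_+\Big).\tag{3}$$
STRONG is the case $\beta=T=0$.

The cost (3) is invariant under translation. We translate its minimizer $\hat x$ so that the errors $e_i=\hat x_i-x_i^\star$ sum to zero. If there is no unique such minimizer, or if some $\|e_i\|>\sigma L$, we declare a *failure* and set $e=0$. Failures will have probability smaller than every power of $n$.

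## 4. Error analysis

The tension of a link, in units of $\sigma$, is governed by $\psi(t)=\min\{(t+\beta)_+,\tau\}$. Write $\psi_{ij}=\psi(-\nu_{ij})$ and
$$a=\mathbb E\,\psi'(-\nu),\qquad b=\mathbb E\,\psi(-\nu),\qquad s^2=\operatorname{Var}\psi(-\nu).$$
Thus $a$ is the mean stiffness of a link and $b$ is its mean tension.

**Assumption 2.** *The parameters $\tau>0$, $\beta$, $T$ and the law of $\nu$ are fixed. This law has a bounded density, $\mathbb P(|\nu|>t)=O(1/t)$, and $a>0$. As $n\to\infty$,*
$$L\to\infty,\qquad k\ge\log^{22}n,\qquad 0<\sigma\le\log^{-4}n.$$

The assumption is in force from now on. It covers Gaussian noise contaminated by Laplace or Cauchy outliers, and it implies $b>0$. We have not optimized the exponents. The theorems are proved in Appendix A.

### 4.1. Expansion of the error

Let $K(z)=z/\|z\|$ for $0<\|z\|\le1$, and $K(z)=0$ otherwise. Put $S=KK^\top$ and $\mu=|B|/p$, so that $\int S=\mu I$. The averaged network acts on fields $V:\mathbb T\to\mathbb R^p$ through
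$$\mathcal LV(x)=\int S(z)\big(V(x)-V(x-z)\big)\,dz.$$
Let $\kappa=1_B/|B|$, and write $\widehat V(\omega)=\int V(z)e^{-\mathrm i\omega\cdot z}dz$. Define $K_T$ by $\widehat K_T=(1-\widehat\kappa^2)^T\widehat K$. Let $G$ be the zero-mean solution of $\mathcal LG=K_T$ on $\mathbb T$, with pointwise values fixed by $\mu G=K_T+S*G$.

**Theorem 3 (Linear expansion).** *The probability of failure is $O(e^{-c\log^2n})$. Moreover, with*
$$Z_i=\frac1\lambda\sum_{l\ne i}Y_{il},\qquad Y_{il}=-\frac ba\,G(z_{il})-\frac{\psi_{il}-b}{a\mu}\,K(z_{il}),$$
*we have*
$$\mathbb E\|e_i-\sigma Z_i\|^2\le \frac{C\sigma^2}{k\log^2n}.$$

The second term of $Y_{il}$ is the noise on the sensor's own links. The first depends only on the positions, and every sensor in the network contributes to it.

### 4.2. Mean squared error

For $\omega\ne0$ let
$$m(\omega)=\frac{\int_B (z_1/\|z\|)\sin(\|\omega\|z_1)\,dz}{\int_B(z_1/\|z\|)^2\big(1-\cos(\|\omega\|z_1)\big)\,dz},$$
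and set
$$\Gamma_T=\frac{|B|}{(2\pi)^p}\int_{\mathbb R^p} m^2\,(1-\widehat\kappa^2)^{2T}\,d\omega .$$

**Theorem 4 (Mean squared error).**

1. *If $p=2$ and $T=0$, and in particular for STRONG,*
$$\mathbb E\|e_i\|^2=\frac{\sigma^2}{k}\left(\frac{256}{81}\,\frac{b^2}{a^2}\,\log\frac nk+O(1)\right).$$
2. *If $p=3$ or $T\ge1$, then $\Gamma_T$ is finite and*
$$\mathbb E\|e_i\|^2=\frac{\sigma^2}{k}\left(\frac{p^2s^2+b^2\Gamma_T}{a^2}+o(1)\right).$$
3. *$\Gamma_T$ decreases to zero as $T\to\infty$.*

For comparison, take standard Gaussian noise and regard the graph as given. If all other positions are revealed, the Cramér–Rao bound for sensor $i$ is $\sigma^2\operatorname{tr}\big(\sum_jS(z_{ij})\big)^{-1}\sim p^2\sigma^2/k$. In two dimensions STRONG exceeds this by the factor $\frac{64}{81}(b/a)^2\log(n/k)$, which is about $0.50\log(n/k)$ for large $\tau$. In three dimensions it loses only a constant factor.

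One step of (2) already removes the logarithm. If the noise is symmetric and $\beta=\tau/2$, then $\psi-\beta$ is the two-sided Huber score, and $s^2/a^2$ is the asymptotic variance of Huber's location estimator [17]. For standard Gaussian noise this variance tends to one as $\beta$ grows. Choosing $\beta$ and then $T$ large therefore brings (3) within any factor $1+\epsilon$ of the Cramér–Rao bound, with no preliminary position estimate.

### 4.3. The error as an optimal matching

Transport the uniform probability measure on $\mathbb T$ to the empirical measure of the sensors, optimally for the squared distance. This divides $\mathbb T$ into regions $\mathcal C_i$ of volume $1/\lambda$, one per sensor. Taking shortest representatives, the offset of sensor $i$ from the centroid of its region is
$$\Delta_i=\lambda\int_{\mathcal C_i}(x_i^\star-y)\,dy.$$

**Theorem 5 (Optimal matching).** *Let $p=2$, $T=0$ and $k=n^{o(1)}$. Then*
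$$\mathbb E\Big\|e_i-\frac{32\,b\,\sigma}{9\,a}\,\Delta_i\Big\|^2=o\big(\mathbb E\|e_i\|^2\big).$$

STRONG thus exaggerates the clustering of the deployment: it moves each sensor away from the place that the sensor would occupy in an even arrangement. To leading order the noise enters only through its law. In particular, averaging the STRONG estimates from any number of independent measurement campaigns on the same sensors leaves the mean squared error asymptotically unchanged.

### 4.4. Planar networks with anchors

Now regard the $n$ sensors as points of the square $[0,L)^2\subset\mathbb R^2$, and drop the links that wrap around. Add further nodes, anchors or sensors, each linked only to nodes within radio range. Their positions, and the measurements and Huber radii of the new links, are arbitrary and may depend on all the data.

**Theorem 6 (Anchors do not remove the logarithm).** *Let $p=2$, $\beta=T=0$ and $k=n^{o(1)}$, and fix $0\le\alpha<1$. Suppose that at most $n^\alpha$ of the added nodes lie inside the square. Then every measurably chosen minimizer $\tilde x$ of the STRONG cost of this network satisfies*
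$$\mathbb E\,\frac1n\sum_{i=1}^n\|\tilde x_i-x_i^\star\|^2\ \ge\ \big(1-\alpha-o(1)\big)\,\frac{256}{81}\,\frac{b^2}{a^2}\,\frac{\sigma^2}{k}\,\log n .$$

Surrounding the region with anchors addresses the convex hull problem, but it cannot improve on the leading term of the periodic model.

## 5. Discussion and conclusions

Convexifying the Huber cost amounts to adding a length penalty. Under small noise, the price of this penalty is the elastic response of the network to its own density fluctuations. The response is of the same order as the direct noise in three dimensions. In two dimensions it is larger by a logarithm in mean square, and it follows the optimal matching.

The results are asymptotic and require a growing degree. The upper bounds, including the gain from (2), are proved for the periodic model only; for networks with a boundary we have proved the lower bound. The analysis of the weights also uses the fact that all pairs within range are linked. Matching upper bounds with a boundary, and networks of bounded degree, remain open.

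## Appendix A. Proofs of Theorems 3–6

### A.1. Definitions

Put $\ell=\log n$ and $\rho=\ell^{-4}$, so that $\sigma\le\rho$ and $\lambda\rho^5\ge c\ell^2$. The constants $c,C>0$ depend only on $p$, the fixed quantities of Assumption 2 and, in Theorem 6, $\alpha$. We always take $n$ large. The norm $\|\cdot\|_2$ and the product $\langle\cdot,\cdot\rangle$ are those of $L^2(\mathbb T)$.

**The good event.** Condition on the positions of at most two sensors $i,l$. Let $\Psi_j$ be a bounded function of $(x_j^\star,\nu_{ij},\nu_{lj})$, the same for every other $j$, which vanishes unless $x_j^\star$ lies in a set of bounded volume. By Bernstein's inequality [18],
$$\frac1\lambda\sum_j\Psi_j=\int\mathbb E[\Psi_j\mid x_j^\star=y]\,dy+O(\rho^2)\tag{4}$$
except with probability $O(e^{-c\ell^2})$.

Cut $\mathbb T$ into unit cubes, called *cells*, and cut each cell into *small cubes* of side $1/\lceil1/\rho\rceil$. With the same exceptional probability, the number of sensors in a small cube is $(1+O(\rho))\lambda$ times its volume.

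We use these two estimates, and one matrix estimate in Lemma 8, polynomially many times, and never for functions that depend on the estimator. The *good event* is that they all hold, both for the network and for the $n$ networks obtained by deleting one sensor, with $\lambda$ and $k$ unchanged. Its complement has probability $O(e^{-c\ell^2})$, and so contributes negligibly to expectations of polynomially bounded quantities. Lemmas 8 and 9 apply to each of these $n+1$ networks.

**Step functions.** On the good event, divide each small cube into sets $U_i$ of equal volume, one for each of its sensors. Then $\lambda|U_i|=1+O(\rho)$. We identify a vector $v=(v_i)$ with the function equal to $v_i$ on $U_i$. For a vector of forces $f$, let $\bar f$ be the function equal to $f_i/(\lambda|U_i|)$ on $U_i$. Thus $\langle v,\bar f\rangle=\lambda^{-1}\sum_i v_i\cdot f_i$.

Let $V^\sharp(x)=\sup_{\|y\|\le2\rho}\|V(x+y)-V(x)\|$. The functions $K^\sharp$ and $S^\sharp$ are bounded and have bounded support. They are $O(\rho/\|x\|)$ outside the shell $|\|x\|-1|\le2\rho$. Hence
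$$\int K^\sharp+\int S^\sharp\le C\rho,\qquad\|K_T^\sharp\|_2\le C\sqrt\rho.\tag{5}$$

**Seminorms.** For a cell $Q$, let $Q^+$ be the union of the $3^p$ cells that touch or equal $Q$. For $q\in\{1,2,\infty\}$ define
$$[V]_q=\Big\|\Big(\min_{\gamma\in\mathbb R^p}\|V-\gamma\|_{L^2(Q^+)}\Big)_Q\Big\|_{q},\qquad \|F\|_{*q}=\inf\big\|(\|F_Q\|_2)_Q\big\|_{q},$$
where the outer norms are $q$-norms of sequences indexed by cells. The infimum runs over decompositions $F=\sum_QF_Q$ in which $F_Q$ is supported in $Q^+$ and has integral zero.

Clearly $|\langle V,F\rangle|\le[V]_2\|F\|_{*2}$. If $F$ has integral zero and is supported in a ball of bounded radius, then $\|F\|_{*1}\le C\|F\|_2$. To see this, subtract the cell means and move them along a spanning tree of the cells involved.

Finally, let $\|v\|_\sim=\max_{i\sim j}\|v_i-v_j\|$.

**Stiffness matrices.** Let $M^0_{ij}=\psi'(-\nu_{ij})S(z_{ij})$. A family of $p\times p$ matrices $M_{ij}=M_{ji}$, zero off the links, is *admissible* if
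$$\|M_{ij}\|\le2,\qquad \sum_j\|M_{ij}-M^0_{ij}\|\le C_0\rho\lambda\quad\text{for every }i.$$
Here $C_0$ is a sufficiently large constant. The individual matrices need not be symmetric. Put
$$(H_Mv)_i=\frac1\lambda\sum_jM_{ij}(v_i-v_j).$$

### A.2. Auxiliary lemmas

Lemma 7 shows that inverting $\mathcal L$ costs one logarithm. Lemma 8 shows that the network is close enough to $a\mathcal L$ to afford this loss. Lemmas 9 and 10 treat the nonlinear problem.

**Lemma 7 (The averaged operator).** *For every $V\in L^2(\mathbb T;\mathbb R^p)$:*

1. *$\min_\gamma\|V-\gamma\|_2\le C[V]_1$, and $\|V(\cdot+z)-V\|_2\le C(1+\|z\|)[V]_2$;*
2. *$\langle V,\mathcal LV\rangle\ge c[V]_2^2$;*
3. *$[V]_q\le C\ell\,\|\mathcal LV\|_{*q}$.*

*Moreover, $\|G\|_2+\|G\|_\infty\le C\ell$ and $\|G^\sharp\|_2\le C\sqrt\rho$.*

*Proof.* (1) The differences between the means of $V$ on adjacent cells have norms summing to at most $C[V]_1$. The discrete Sobolev inequality, which is the functional form of edge isoperimetry in the grid [19], then bounds the $p/(p-1)$-norm of the cell means, minus a constant, by $C[V]_1$, uniformly in $L$. Since $p/(p-1)\le2$, the first claim follows. The second is immediate for $\|z\|\le1$, and follows in general by the triangle inequality.

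(2) The symbol of $\mathcal L$ is $\Lambda(\omega)=\int(1-\cos\omega\cdot z)S(z)\,dz$. It is smooth, is positive definite for $\omega\neq0$, and tends to $\mu I$ at infinity. Its leading term at zero is $\frac12\int(\omega\cdot z)^2S(z)\,dz$. Therefore $\Lambda(\omega)\succeq c\min\{1,\|\omega\|^2\}I$. Now apply Parseval's identity to
$$[V]_2^2\le C\int_{[-3,3]^p}\|V(\cdot+z)-V\|_2^2\,dz.$$

(3) Take smooth functions $\chi_0,\dots,\chi_J$, with $J\le C\ell$, that sum to one on $\|\omega\|\ge2\pi/L$. We choose $\chi_0$ to vanish near zero and to equal one outside a compact set. For $j\ge1$ we choose $\chi_j(\omega)=\chi(2^j\omega)$, with $\chi$ supported in an annulus. Let $g_j$ be the kernel on $\mathbb R^p$ with transform $\chi_j\Lambda^{-1}$. Up to a constant, $V=\sum_jg_j*F$, where $F=\mathcal LV=\sum_QF_Q$ is extended periodically.

Add to $\Lambda$ a nonnegative smooth bump times $I$, positive at zero and supported where $\chi_0=0$. The result is everywhere invertible, and equals $\mu I$ plus the transform of an integrable function. By Wiener's lemma, $g_0$ is a finite measure. Translations change the $q$-norm of $(\|F\|_{L^2(Q)})_Q$ by a bounded factor, so $[g_0*F]_q\le C\|F\|_{*q}$.

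For $j\ge1$, derivatives of $\Lambda^{-1}$ of order $r$ are $O(\|\omega\|^{-2-r})$ on bounded sets. Integration by parts gives
$$\|\nabla^2g_j(x)\|\le C2^{-jp}(1+2^{-j}\|x\|)^{-p-1}.$$
Since $F_Q$ has integral zero,
$$\|\nabla(g_j*F_Q)(x)\|\le C2^{-jp}\big(1+2^{-j}\operatorname{dist}(x,Q)\big)^{-p-1}\|F_Q\|_2.$$
Young's inequality for sequences gives $[g_j*F]_q\le C\|F\|_{*q}$. Summing over $j$ proves (3).

Finally, $\|K_T\|_{*1}\le C$, so (1) and (3) give $\|G\|_2\le C\ell$. The identity $\mu G=K_T+S*G$ bounds $\|G\|_\infty$. Together with (5), it gives $\|G^\sharp\|_2\le C(\sqrt\rho+\rho\ell)\le C\sqrt\rho$. ∎

**Lemma 8 (The network operator).** *On the good event, for every admissible $M$ and every $v$:*

1. *$\|\overline{H_Mv}-a\mathcal Lv\|_{*q}\le C\rho[v]_q$;*
2. *$[v]_q\le C\ell\,\|\overline{H_Mv}\|_{*q}$, and $\langle v,\overline{H_Mv}\rangle\ge c[v]_2^2$;*
3. *$c[v]_\infty\le\|v\|_\sim\le C\big([v]_\infty+\max_i\|(H_Mv)_i\|\big)$.*

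*Proof.* (1) The difference equals $\int E(x,y)(v(x)-v(y))\,dy$, where
$$E(x,y)=\frac{M_{ij}}{\lambda^2|U_i||U_j|}-aS(x-y)\qquad(x\in U_i,\ y\in U_j).$$
We have $E(x,y)=E(y,x)$, and $E$ vanishes unless $x$ and $y$ lie in touching or equal cells. For each such unordered pair $\{Q,Q'\}$, restrict $E$ to $(Q\times Q')\cup(Q'\times Q)$. The resulting operator annihilates constants, and its output has integral zero and support in $Q^+$. It suffices to show that its $L^2$ norm on step functions is $O(\rho)$.

Write
$$E=\frac{M^0_{ij}-aS(z_{ij})}{\lambda^2|U_i||U_j|}+E'.$$
By admissibility and (5), $\sup_x\int\|E'(x,y)\|\,dy\le C\rho$. Schur's test handles this part.

The other part has norm at most $C/\lambda$ times that of the matrix
$$\sum\big(\psi'(-\nu_{ij})-a\big)\,r_{ij}r_{ij}^\top.$$
The sum is over the links between $Q$ and $Q'$. The vector $r_{ij}$ has block $K(z_{ij})$ at $i$, block $-K(z_{ij})$ at $j$, and zeros elsewhere. Given the positions, the summands are independent, centered, and of norm at most 2. Their total variance has norm $O(\lambda)$, because the degrees are $O(\lambda)$. By the matrix Bernstein inequality [20], the norm of the sum exceeds $\rho\lambda$ with probability at most $Cne^{-c\rho^2\lambda}$. This is the matrix estimate included in the good event.

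(2) Combine (1) with parts 2 and 3 of Lemma 7, and absorb the error using $\rho\ell\to0$.

(3) Every small cube is occupied, so any two sensors in $Q^+$ are joined by a path of bounded length. This gives the first inequality. By (4),
$$\lambda^{-1}\sum_jM_{ij}=a\mu I+O(\rho).\tag{6}$$
Let $x_i^\star\in Q$, and let $\gamma_Q$ be the mean of $v$ on $Q^+$. Then
$$\Big(\lambda^{-1}\sum_jM_{ij}\Big)(v_i-\gamma_Q)=(H_Mv)_i+\lambda^{-1}\sum_jM_{ij}(v_j-\gamma_Q).$$
The last term is $O([v]_\infty)$ by the Cauchy–Schwarz inequality. So is $\gamma_Q-\gamma_{Q'}$ for touching cells, and the second inequality follows. ∎

Write $x=x^\star+\sigma v$. After division by $\sigma^2$, the cost (3) becomes $J(v)=\sum_{i\sim j}w_iw_j\phi_{ij}(v_i-v_j)$, where
$$\phi_{ij}(y)=\frac1{2\sigma^2}h_{\tau\sigma}\Big(\big(\|z_{ij}+\sigma y\|-(d_{ij}-\beta\sigma)_+\big)_+\Big).$$
This function is the Moreau envelope of $\tau$ times the distance to a ball. It is therefore convex, and its gradient is 1-Lipschitz and bounded by $\tau$. We set $\phi_{ij}=0$ off the links.

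**Lemma 9 (Linearization and uniqueness).** *On the good event:*

1. *If $y_{ij}=-y_{ji}$ and $y'_{ij}=-y'_{ji}$ have norm at most $\rho$ on every link, there is an admissible $M$ with*
$$w_iw_j\big(\nabla\phi_{ij}(y_{ij})-\nabla\phi_{ij}(y'_{ij})\big)=M_{ij}(y_{ij}-y'_{ij}).$$
2. *$J$ has a unique minimizer $\hat v$ with $\sum_i\hat v_i=0$. It satisfies $\|\hat v\|_\sim\le\rho/2$ and $\max_i\|\hat v_i\|\le C\rho L$.*

*Proof.* By (4), $P\mathbf 1=\mathbf 1+O(\rho^2)$ entrywise. Hence, for $t\le T$,
$$w[t]=\mathbf 1+O(\rho^2),\qquad \mathbf 1-Pw[t]=O(\rho^2).\tag{7}$$

(1) Call a link *exceptional* if any of the following holds:

- $\|z_{ij}\|+\sigma(\nu_{ij}-\beta)<0$;
- $\|z_{ij}\|\le2\rho$;
- $-\nu_{ij}$ is within $\rho$ of a kink of $\psi$.

The tail and density bounds of Assumption 2, with (4), show that each sensor has $O(\rho\lambda)$ exceptional links. On any other link, for $\|y\|\le\rho$,
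$$\nabla\phi_{ij}(y)=\psi\Big(\frac{\|z_{ij}+\sigma y\|-\|z_{ij}\|}{\sigma}-\nu_{ij}\Big)\frac{z_{ij}+\sigma y}{\|z_{ij}+\sigma y\|}.$$
The argument of $\psi$ stays within $\rho$ of $-\nu_{ij}$, so it meets no kink. Therefore
$$\nabla\phi_{ij}(y)=\psi_{ij}K(z_{ij})+O(\rho),\qquad\nabla^2\phi_{ij}(y)=M^0_{ij}+O(\rho/\|z_{ij}\|).\tag{8}$$
On these links, let $M_{ij}$ be $w_iw_j$ times the average of the Hessian over the segment from $y'_{ij}$ to $y_{ij}$. On exceptional links, the Lipschitz bound provides a matrix of rank at most one and norm at most 2 with the required action. Admissibility follows from (7), (8), and the bound $\sum_{j\sim i}\min\{1,\rho/\|z_{ij}\|\}\le C\rho\lambda$ given by (4).

(2) Let $f=\lambda^{-1}\nabla J(0)$. We can write $\nabla\phi_{ij}(0)=\Xi(z_{ij},\nu_{ij})$, with $\Xi$ bounded and odd in its first argument. So (4) and (7) give $\max_i\|f_i\|\le C\rho^2$. For touching or equal cells put
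$$\Theta_{QQ'}=\frac1{\lambda^2}\sum_{x_i^\star\in Q,\ x_j^\star\in Q'}w_iw_j\nabla\phi_{ij}(0)-\int_Q\int_{Q'}\mathbb E\,\Xi(x-y,\nu)\,dy\,dx.$$
Applying (4) to the inner and then the outer sum gives $\Theta_{QQ'}=O(\rho^2)$. Also, $\Theta$ is antisymmetric and $\sum_{Q'}\Theta_{QQ'}=\int_Q\bar f$. Hence
$$\bar f=\sum_Q\Big(\bar f-\int_Q\bar f\Big)1_Q+\frac12\sum_{Q,Q'}\Theta_{QQ'}(1_Q-1_{Q'}),$$
which shows that $\|\bar f\|_{*\infty}\le C\rho^2$.

By Lemma 8, $H_0=H_{M^0}$ is invertible on vectors with zero sum. On the compact convex set $\{\sum_iv_i=0,\ \|v\|_\sim\le\rho\}$ consider the continuous map
$$v\mapsto v'=v-H_0^{-1}\big(\lambda^{-1}\nabla J(v)\big).$$
By part 1, $H_0v'=-f-(H_M-H_0)v$ for some admissible $M$. The right side is $O(\rho^2)$ entrywise. By parts 1 and 3 of Lemma 8, it is also $O(\rho^2)$ in $\|\cdot\|_{*\infty}$. Parts 2 and 3 of that lemma now give $\|v'\|_\sim\le C\ell\rho^2\le\rho/2$.

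Brouwer's theorem yields a fixed point $\hat v$, which minimizes the convex function $J$. If there were another centered minimizer, convexity would give one, $v\ne\hat v$, with $\|v\|_\sim\le\rho$. Then $H_M(v-\hat v)=0$ for an admissible $M$, contradicting Lemma 8. The last bound holds because the graph has diameter $O(L)$. ∎

Let $w^l$, $J^l$ and $\hat v^l$ be the weights, cost and centered minimizer of the network without sensor $l$. We apply the failure convention to each network separately. Then $\hat v=e/\sigma$ always, and $\hat v^l$ does not depend on $x_l^\star$ or on any $\nu_{lj}$.

**Lemma 10 (Influence of one sensor).** *For every $l$,*
$$\mathbb E\,\frac1\lambda\sum_{i\ne l}\big\|\lambda(\hat v_i-\hat v_i^l)-Y_{il}\big\|^2\le C\ell^{-2}.$$

*Proof.* Work on the good event, with the step functions of the network without $l$.

*Change of the weights.* Define bounded kernels $\varphi_t$ by $1-\widehat\varphi_t=(1-\widehat\kappa^2)^t$. Then $K_T=K-K*\varphi_T$. We claim that $u_i[t]=\lambda(w_i[t]-w_i^l[t])$ vanishes for $\|z_{il}\|>2t$, and that
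$$u_i[t]=-\varphi_t(z_{il})+O(\rho^2).\tag{9}$$
This is trivial for $t=0$. Let $u'_i$ be $\lambda$ times the corresponding change in $(\mathbf 1-Pw[t])_i$. From (2),
$$u'_i=-\kappa(z_{il})w_l[t]-\frac1\lambda\sum_{j\ne i,l}\kappa(z_{ij})u_j[t],$$
$$u_i[t+1]=u_i[t]+\kappa(z_{il})(\mathbf 1-Pw[t])_l+\frac1\lambda\sum_{j\ne i,l}\kappa(z_{ij})u'_j.$$
By (4), (7) and the induction hypothesis, $u_i'=(\kappa*\varphi_t-\kappa)(z_{il})+O(\rho^2)$. Since $\varphi_{t+1}=\varphi_t+\kappa*\kappa-\kappa*\kappa*\varphi_t$, another use of (4) proves the claim for $t+1$.

*Change of the forces.* Put $D_i=\lambda(\hat v_i-\hat v_i^l)$. Subtracting the two optimality conditions and using Lemma 9 gives $H_MD=-f$, where $M$ is admissible and
$$f_i=w_iw_l\nabla\phi_{il}(\hat v_i-\hat v_l)+\sum_{j\ne l}(w_iw_j-w_i^lw_j^l)\nabla\phi_{ij}(\hat v_i-\hat v_j).$$
The vector $f$ vanishes beyond a bounded distance from $x_l^\star$. By (8), (9) and (4), the sum over $j$ equals
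$$-\frac1\lambda\sum_{j\ne l}\big(\varphi_T(z_{il})+\varphi_T(z_{jl})\big)\psi_{ij}K(z_{ij})+O(\rho)=-b\,(K*\varphi_T)(z_{il})+O(\rho).$$
Let $N_i=(\psi_{il}-b)K(z_{il})$. We obtain
$$f_i=bK_T(z_{il})+N_i+O(\rho),$$
except at the $O(\rho\lambda)$ sensors with an exceptional link to $l$, where the error is $O(1)$.

Since $\psi_{jl}-b$ is centered and independent of $\nu_{ij}$, estimate (4) gives $\lambda^{-1}\sum_jM^0_{ij}N_j=O(\rho^2)$. With (6) and admissibility, this yields $(H_MN)_i=a\mu N_i+O(\rho)$. Put $D'=D+N/(a\mu)$. Using (5), we conclude that
$$\overline{H_MD'}=-bK_T(\cdot-x_l^\star)+F,$$
where $\|F\|_2\le C\sqrt\rho$ and $F$ is supported in a ball of bounded radius. The other two terms have integral zero, so $F$ does too. Thus $\|F\|_{*1}\le C\sqrt\rho$.

*Change of the positions.* Lemma 8 gives $[D']_1\le C\ell$. For $V=D'+\frac baG(\cdot-x_l^\star)$ it then gives
$$\|a\mathcal LV\|_{*1}\le C(\rho\ell+\sqrt\rho)\le C\ell^{-2}.$$
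By Lemma 7, $\min_\gamma\|V-\gamma\|_2\le C/\ell$. The bound on $G^\sharp$ lets us replace $G(\cdot-x_l^\star)$ by $G(z_{il})$ on $U_i$. Hence
$$\frac1\lambda\sum_{i\ne l}\|D_i-Y_{il}\|^2\le C\ell^{-2}+L^p\|\gamma\|^2,$$
where $\gamma$ is the average of the vectors $D_i-Y_{il}$. Both minimizers are centered, so
$$\gamma=-\frac1{n-1}\Big(\lambda\hat v_l+\sum_{i\ne l}Y_{il}\Big).$$
The first term contributes at most $C\rho^2L^{2-p}$ to $L^p\|\gamma\|^2$. Given $x_l^\star$, the $Y_{il}$ are independent and centered, with second moment at most $C\ell^2L^{-p}$. They contribute at most $C\ell^2/n$ in expectation. Off the good event, all quantities are polynomially bounded. ∎

### A.3. Theorems

*Proof of Theorem 3.* By Lemma 9 there is no failure on the good event. Let $X=\hat v_1-Z_1$. Translation invariance, exchangeability and $\sum_i\hat v_i=0$ give $\mathbb E[\hat v_1\mid x_1^\star]=0$. Hence $\mathbb E[X\mid x_1^\star]=0$.

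Given $x_1^\star$, the variable $X$ is a function of the independent blocks $(x_l^\star,(\nu_{lj})_{j<l})$, $l\ge2$. The variable
$$X^l=\hat v_1^l-\lambda^{-1}\sum_{j\ne1,l}Y_{1j}$$
does not depend on block $l$. The Efron–Stein inequality [18], exchangeability and Lemma 10 give
$$\mathbb E\|X\|^2\le\sum_{l\ge2}\mathbb E\|X-X^l\|^2=\frac1{\lambda^2}\sum_{l\ge2}\mathbb E\big\|\lambda(\hat v_1-\hat v_1^l)-Y_{1l}\big\|^2\le\frac C{\lambda\ell^2}.\qquad∎$$

*Proof of Theorem 4.* Given $x_1^\star$, the $Y_{1l}$ are independent and centered, and the two terms of each are uncorrelated. Therefore
$$k\,\mathbb E\|Z_1\|^2=\Big(1-\frac1n\Big)\frac{p^2s^2+b^2\Gamma}{a^2},\qquad\Gamma=|B|\,\|G\|_2^2.$$
By rotational symmetry, $\widehat K(\omega)$ is parallel to $\omega$, and $\omega$ is an eigenvector of $\Lambda(\omega)$. This gives
$$\widehat G(\omega)=-\mathrm i\,\frac{\omega}{\|\omega\|}\,m(\omega)\,(1-\widehat\kappa^2)^T,\qquad \Gamma=\frac{|B|}{L^p}\sum_{\omega\ne0}m^2(1-\widehat\kappa^2)^{2T},$$
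where $\omega$ runs over $(2\pi/L)\mathbb Z^p$.

For $\|\omega\|\ge1$ we have $|m|\le C\|\widehat K\|$. The Riemann sums of $\|\widehat K\|^2$ converge on bounded sets, and by Parseval their totals equal the full integral. The tails of the sum for $\Gamma$ are therefore uniformly small.

Near zero, $|m|\le C/\|\omega\|$ and $1-\widehat\kappa^2=O(\|\omega\|^2)$. Hence $\Gamma\to\Gamma_T<\infty$ if $p=3$ or $T\ge1$. Since $0<\widehat\kappa^2\le1$ almost everywhere, dominated convergence gives $\Gamma_T\downarrow0$.

For $p=2$ we have
$$\int_B\frac{z_1^2}{\|z\|}\,dz=\frac\pi3,\qquad\frac12\int_B\frac{z_1^4}{\|z\|^2}\,dz=\frac{3\pi}{32},$$
and consequently
$$m(\omega)=\frac{32}{9\|\omega\|}+O(\|\omega\|)\qquad(\|\omega\|\le1).\tag{10}$$
Also, uniformly in $1\le R\le L$,
$$L^{-2}\sum_{1/R\le\|\omega\|\le1}\|\omega\|^{-2}=\frac{\log R}{2\pi}+O(1).\tag{11}$$
For $T=0$ these give $\Gamma=\frac{512}{81}\log L+O(1)=\frac{256}{81}\log(n/k)+O(1)$.

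In every case $\Gamma\le C\ell$. By Theorem 3 and the Cauchy–Schwarz inequality, $k\,\mathbb E\|\hat v_1\|^2$ and $k\,\mathbb E\|Z_1\|^2$ differ by $O(\ell^{-1/2})$. ∎

*Proof of Theorem 5.* We use the following theorem of [12]. For $n$ independent uniform points on the flat two-dimensional torus of unit area, the expected optimal quadratic transport cost to the uniform measure is $(1+o(1))\log n/(4\pi n)$. After rescaling, with $\epsilon_n=\log n/(4\pi\lambda)$,
$$\mathbb E\,\mathcal W\sim\epsilon_n,\qquad\text{where }\ \mathcal W=L^{-2}\sum_i\int_{\mathcal C_i}\|x_i^\star-y\|^2dy.$$

Following [11–13], we introduce a smoothed potential. Let $g$ have mean zero and $\widehat g(\omega)=e^{-\|\omega\|^2}/\|\omega\|^2$ for $\omega\ne0$. Put
$$\Phi(y)=\lambda^{-1}\sum_lg(y-x_l^\star).$$
By (10), $\|G+\frac{32}9\nabla g\|_2\le C$. Since $\nabla g(0)=0$, Theorem 3 gives
$$\mathbb E\Big\|\hat v_1-\frac{32b}{9a}\nabla\Phi(x_1^\star)\Big\|^2\le\frac C\lambda=o(\epsilon_n).\tag{12}$$
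By (11), both $g(0)$ and $\|\nabla g\|_2^2$ equal $(2\pi)^{-1}\log L+O(1)$. Because $\log L\sim\frac12\log n$,
$$\mathbb E\,\Phi(x_1^\star)\sim\epsilon_n,\qquad\mathbb E\|\nabla\Phi(x_1^\star)\|^2\sim\epsilon_n.$$

The function $\nabla^2g$ has mean zero and bounded $L^2$ and $L^\infty$ norms, and $\nabla^3g$ is bounded. Bernstein's inequality on a grid of mesh $n^{-2}$ shows that $\|\nabla^2\Phi\|_\infty\le2\rho$, except with probability $O(e^{-c\ell^2})$. Expanding $\Phi$ around $x_i^\star$ on each $\mathcal C_i$ gives
$$0=L^{-2}\int\Phi=\frac1n\sum_i\big(\Phi(x_i^\star)-\nabla\Phi(x_i^\star)\cdot\Delta_i\big)+O\big(\|\nabla^2\Phi\|_\infty\mathcal W\big).$$
Hence $\mathbb E[\nabla\Phi(x_1^\star)\cdot\Delta_1]\sim\epsilon_n$. By Jensen's inequality, $\mathbb E\|\Delta_1\|^2\le\mathbb E\,\mathcal W$. Expanding the square,
$$\mathbb E\|\Delta_1-\nabla\Phi(x_1^\star)\|^2\le\epsilon_n-2\epsilon_n+\epsilon_n+o(\epsilon_n)=o(\epsilon_n).$$
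Combine this with (12), and recall from Theorem 4 that $\mathbb E\|\hat v_1\|^2$ is of order $\epsilon_n$. ∎

*Proof of Theorem 6.* Let $\tilde v=(\tilde x-x^\star)/\sigma$ on the $n$ sensors, let $\hat v$ be the periodic solution with the same positions and noise, and put $\xi=\tilde v-\hat v$. We show that, away from the added nodes, $\xi$ varies too slowly to cancel $\hat v$.

*Choice of a block.* Divide the square into $\lceil\ell n^{\alpha/2}\rceil^2$ equal blocks. Their side is $L_1=n^{(1-\alpha)/2+o(1)}$. Choose one block $\Sigma$ uniformly at random, and put
$$n_1=\lambda L_1^2,\qquad\|v\|_\Sigma^2=n_1^{-1}\sum_{x_i^\star\in\Sigma}\|v_i\|^2.$$
The expectation in the theorem equals $\sigma^2\,\mathbb E\|\tilde v\|_\Sigma^2$. Let $\mathcal F$ be the event that the good event holds, $\Sigma$ contains no added node, and $\|\hat v\|_\Sigma\le1$. By Theorem 4 and Markov's inequality, $\mathbb P(\mathcal F)\to1$.

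*Interior regularity.* Suppose that $\mathcal F$ holds and that $\|\tilde v\|_\Sigma\le1$. For $1\le h\le\lceil\ell\rceil+1$, let $\Sigma_h$ consist of the points of $\Sigma$ at distance at least $hL_1/\ell^2$ from its boundary. Put $y_{ij}=\xi_i-\xi_j$, and let $X_h$ be one plus the maximum of $\|y_{ij}\|$ over the links inside $\Sigma_h$.

Fix $h\le\lceil\ell\rceil$. Take a cutoff $0\le\chi\le1$ with Lipschitz constant $C\ell^2/L_1$, equal to one on $\Sigma_{h+1}$ and to zero within distance one of the complement of $\Sigma_h$. Write
$$\chi_i=\chi(x_i^\star),\quad\chi_{ij}=\tfrac12(\chi_i+\chi_j),\quad r_{ij}=\tfrac12(\chi_i-\chi_j)(\xi_i+\xi_j),\quad W_i=\chi_i\xi_i.$$
Then $W_i-W_j=\chi_{ij}y_{ij}+r_{ij}$. Since $\|\xi\|_\Sigma\le2$,
$$\mathcal R:=\sum_{i\sim j}\|r_{ij}\|^2\le C\ell^4L_1^{-2}\lambda n_1=C\ell^4\lambda^2.$$

Let $t_{ij}=\nabla\phi_{ij}(\tilde v_i-\tilde v_j)-\nabla\phi_{ij}(\hat v_i-\hat v_j)$. Where $\chi_i\neq0$ the two problems have the same optimality condition, so $\sum_jt_{ij}=0$. Convexity and the Lipschitz bound give $\|t_{ij}\|^2\le t_{ij}\cdot y_{ij}$. Test the optimality conditions against $\chi_i^2\xi_i$, using
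$$\chi_i^2\xi_i-\chi_j^2\xi_j=\tfrac12(\chi_i^2+\chi_j^2)\,y_{ij}+2\chi_{ij}r_{ij}.$$
Since $\frac12(\chi_i^2+\chi_j^2)\ge\chi_{ij}^2$, the Cauchy–Schwarz inequality gives
$$\sum_{i\sim j}\chi_{ij}^2\,t_{ij}\cdot y_{ij}\le4\mathcal R.$$

Put $\theta=\rho/(2X_h)$. Apply part 1 of Lemma 9 to the increments $\theta y_{ij}$ from $\hat v_i-\hat v_j$ on links with $\chi_{ij}\ne0$, and to zero increments elsewhere. By monotonicity of $\nabla\phi_{ij}$, the resulting admissible $M$ satisfies $t_{ij}\cdot y_{ij}\ge\theta\,y_{ij}^\top M_{ij}y_{ij}$ whenever $\chi_{ij}\ne0$. Lemma 8 and the bound $\sum_{i\sim j}\|W_i-W_j\|^2\le C\lambda^2[W]_2^2$ give
$$c\lambda^2[W]_2^2\le\sum_{i\sim j}(W_i-W_j)^\top M_{ij}(W_i-W_j)\le\frac{4\mathcal R}\theta+C\lambda[W]_2\sqrt{\mathcal R}+C\mathcal R.$$
Thus $[W]_2^2\le C\ell^8X_h$. It follows that
$$X_{h+1}\le1+C\sqrt\lambda\,[W]_2\le\lambda\sqrt{X_h}.$$
Starting from $X_1\le n$, we get $X_h\le2\lambda^2$ at $h=\lceil\ell\rceil$. For this $h$ we have $[W]_2^2\le\lambda^3$, and $W=\xi$ on the square $\Sigma'=\Sigma_{h+1}$, whose area is $(1-o(1))L_1^2$.

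*Separation of scales.* Let $R=L_1/\lambda^2$, so that $\log R\sim\frac{1-\alpha}2\log n$. Define the probability density
$$\zeta(z)=R^{-2}(1-|z_1|/R)_+(1-|z_2|/R)_+$$
and the seminorm
$$\mathcal D(v)^2=\frac1{2n_1\lambda}\sum_{x_i^\star,x_j^\star\in\Sigma'}\zeta(x_i^\star-x_j^\star)\,\|v_i-v_j\|^2.$$
The kernel $\zeta$ is positive definite, and on the good event its row sums are at most $(1+o(1))\lambda$. Hence $\mathcal D(v)\le(1+o(1))\|v\|_\Sigma$ on that event. Under the conditions of the previous step, part 1 of Lemma 7 gives
$$\mathcal D(\xi)^2\le CR^2L_1^{-2}[W]_2^2\le C/\lambda.$$
Therefore, on $\mathcal F$,
$$(1+o(1))\,\|\tilde v\|_\Sigma\ge\mathcal D(\hat v)-C\lambda^{-1/2}.\tag{13}$$
This also holds in the case $\|\tilde v\|_\Sigma>1$ excluded above, because $\|\hat v\|_\Sigma\le1$.

By Theorem 3, $\mathbb E[\mathcal D(\hat v-Z)^2;\mathcal F]\le C/\lambda$. It remains to estimate $\mathcal D(Z)$. Given $x_i^\star$ and $x_j^\star$, the other sensors make independent centered contributions to $Z_i-Z_j$. Thus
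$$\mathbb E\big[\|Z_i-Z_j\|^2\mid x_i^\star,x_j^\star\big]\ge\frac{n-2}{n\lambda}\,\frac{b^2}{a^2}\,\|G(\cdot+z_{ij})-G\|_2^2.$$
We have $R=o(L_1)$ and $0\le\widehat\zeta\le\min\{1,C(R\|\omega\|)^{-2}\}$. Integrating over the two positions and using (10) and (11),
$$\mathbb E\,\mathcal D(Z)^2\ge(1-o(1))\frac{b^2}{a^2\lambda L^2}\sum_{\omega\ne0}(1-\widehat\zeta)\,m^2\ge(1-\alpha-o(1))\,\frac{256}{81}\,\frac{b^2}{a^2}\,\frac{\log n}{k}.$$

Finally, given $x_1^\star$, the vector $Z_1$ is a sum of independent centered terms bounded by $C\ell/\lambda$. Hence $\mathbb E\|Z_1\|^4\le C(\ell/\lambda)^2$, and the same bound follows for $\mathbb E\,\mathcal D(Z)^4$. Restricting to $\mathcal F$ therefore changes $\mathbb E\,\mathcal D(Z)^2$ by $o(\ell/\lambda)$. Taking mean squares in (13) completes the proof. ∎
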